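# Active Learning of Halfspaces against the Large-Margin Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning of a halfspace that separates a pool of $m$ points with margin $\gamma$. Gonen, Sabato and Shalev-Shwartz asked whether an efficient learner can compete with the best randomized strategy that is also allowed to rely on the margin. We answer this question. We give an algorithm that runs in time $2^{O(1/\gamma^2)}\mathrm{poly}(m)$, works with any kernel, and uses $O(1/\gamma^2)$ times the optimal number of labels on every pool. The factor depends neither on the dimension nor on the size of the pool, and the running time is polynomial for $\gamma=\Omega(1/\sqrt{\ln m})$. Under the randomized Exponential Time Hypothesis, the exponent $1/\gamma^2$ is optimal, even for a factor of $m^{1-\epsilon}$. For smaller margins we give a polynomial-time algorithm that competes with the optimum for any margin $\rho\le\gamma$, up to an additive term proportional to $\rho m$. This term is essentially optimal unless $\mathrm{NP}=\mathrm{RP}$.

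## 1. Introduction

In pool-based active learning, a learner is given $m$ unlabeled examples and pays for each label that it requests. We consider the task of recovering all the labels of the pool when they are induced by a halfspace. Some pools can be labeled with a few queries, while on others nearly every point must be queried. It is therefore natural to compare a learner with the best strategy for the pool at hand.

Gonen et al. (2011, 2013) showed that such a comparison is possible for an efficient learner. If the target separates a pool in $\mathbb R^d$ with margin $\gamma$, their algorithm ALuMA needs $O(d\ln(2/\gamma))\cdot\mathrm{OPT}$ labels. Here $\mathrm{OPT}$ is the worst-case cost of the best strategy that identifies *every* halfspace, whatever its margin. Thus ALuMA may rely on the margin, while its competitor may not. Let $\mathrm{OPT}_\gamma$ be the cost of the best randomized strategy that only has to succeed on targets with margin $\gamma$. The two quantities can be as far apart as possible.

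**Example 1** *Following Dasgupta (2004), let $x_j=(\cos\frac{2\pi j}{m},\sin\frac{2\pi j}{m},1)/\sqrt2$ for $j\in[m]$. Any single point can be cut off by a halfspace, so $\mathrm{OPT}=m$. However, two points at distance less than $2\gamma$ get the same label from every target with margin $\gamma$. Hence $\mathrm{OPT}_\gamma=1$ whenever $3/m<\gamma\le1/2$.*

With kernels, the benchmark $\mathrm{OPT}$ often carries no information at all.

**Example 2** *Take any $m$ distinct points and the Gaussian kernel $\exp(-\|u-u'\|^2/2)$. The kernel matrix is nonsingular, so all $2^m$ labelings are separable and $\mathrm{OPT}=m$. The feature map does not increase distances. So if the pool is a union of $k$ chains, in each of which consecutive points are closer than $2\gamma$, then $\mathrm{OPT}_\gamma\le k$.*

ALuMA handles kernels by a random projection, and its guarantee then refers to the optimum of the projected pool. Gonen et al. (2011) close their paper by asking whether one can compete efficiently with $\mathrm{OPT}_\gamma$.

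The obstacle is that the large-margin separators of an unlabeled pool do not form a convex set, so volume computations do not apply. It is NP-hard even to decide whether such a separator exists (Karnin et al., 2011). One can enumerate the $m^{O(1/\gamma^2)}$ large-margin labelings and run the greedy algorithm for finite classes (Dasgupta, 2004; Golovin and Krause, 2010). This takes time $2^{O(\ln(m)/\gamma^2)}$ and gives a factor of $O(\ln(m)/\gamma^2)$. To our knowledge, it is the best dimension-free guarantee that follows from earlier work.

We remove the factor $\ln m$ from both expressions. Our algorithm takes time $2^{O(1/\gamma^2)}\mathrm{poly}(m)$ and requests $O(1/\gamma^2)\cdot\mathrm{OPT}_\gamma$ labels. For a fixed margin, this is a constant-factor approximation, in a polynomial time whose degree does not depend on the margin. The running time remains polynomial down to margins of order $1/\sqrt{\ln m}$, and we show that this threshold is inherent. Below it, we determine up to lower-order factors what a polynomial-time learner must give up.

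Our algorithm holds a candidate labeling and searches for a point on which it is wrong. Testing a hypothesis on random points goes back to Angluin (1988), and testing it on a small teaching set goes back to Hegedüs (1995); see also Hanneke (2007). We use a fractional teaching set, which we compute by iterative reweighting (Clarkson, 1995; Brönnimann and Goodrich, 1995). The main new ingredient is the subroutine that drives the reweighting. It finds a labeling with margin at least $\gamma$ that is approximately closest to the candidate.

The subroutine guesses labels one at a time and retrains an SVM after each guess. Related ideas appear in core-set algorithms for clustering (Bădoiu et al., 2002) and for classification (Har-Peled et al., 2007), and in branch-and-bound methods for the transductive SVM (Chapelle et al., 2006). Choosing the point closest to the current hyperplane is a heuristic of Tong and Koller (2002). A core-set argument yields a labeling with margin $(1-\epsilon)\gamma$. This does not suffice here, since the optimal strategy is free to ignore such a labeling. We obtain the exact margin by biasing the guesses more and more strongly as the norm of the SVM solution approaches its limit.

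Other work on arbitrary pools permits stronger queries (Kane et al., 2017; Hopkins et al., 2020), restricts the directions of the halfspaces (Black et al., 2025), or assumes that the hypothesis class can be enumerated (Price and Zhou, 2023). We use only label queries on points of the pool.

Section 2 defines the problem and Section 3 states the results. The algorithm is described in Section 4, and its analysis is outlined in Section 5. Section 6 treats small margins, and Section 7 constructs the pools used for the lower bound. Complete proofs are given in Appendices A–C.

## 2. Formal Problem Statement

The pool is a list $X=(x_1,\dots,x_m)$ of points in the unit ball of a Hilbert space. It is given by rational coordinates in $\mathbb R^d$, or by a rational kernel matrix. The learner also receives a rational $\gamma\in(0,1]$, and we write $R=1/\gamma$. Polynomial factors in the length of the input are included in $\mathrm{poly}(m)$.

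For $\rho>0$, the set of labelings with margin $\rho$ is

$$\mathcal H_\rho=\{y\in\{\pm1\}^m:\ \exists w,\ \|w\|\le1/\rho,\ \ \forall j\in[m],\ y(j)\langle w,x_j\rangle\ge1\}.$$

The target $L$ belongs to $\mathcal H_\gamma$. The learner may request $L(j)$ for indices $j$ of its choice, and should output $L$.

We define $\mathrm{OPT}_\rho$ as the least $T$ for which some randomized strategy makes at most $T$ queries and, for every target in $\mathcal H_\rho$, outputs the target with probability at least $2/3$. The strategy may depend on $X$ arbitrarily, and its running time is unrestricted. For $\rho\le\gamma$ we have

$$1\le\mathrm{OPT}_\gamma\le\mathrm{OPT}_\rho\le\mathrm{OPT},$$

where the first inequality holds because $\mathcal H_\gamma$ contains both $L$ and $-L$. Asking the optimal strategy for a higher confidence can only increase its cost, so our upper bounds apply to that definition as well.

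For two labelings, we write $\Delta(y,a)=\{j:y(j)\ne a(j)\}$.

## 3. Main results

Our main theorem compares the learner with $\mathrm{OPT}_\gamma$, on the same pool and at the same margin.

**Theorem 1** *Let $\delta\in(0,1)$. There is an active learning algorithm such that for every pool $X$ and every $L\in\mathcal H_\gamma$:*

1. *Its output is $L$ with probability at least $1-\delta$.*
2. *The number of labels it requests is at most $113\,\big(1/\gamma^2+\ln(2/\delta)\big)\cdot\mathrm{OPT}_\gamma$.*
3. *It runs in time $2^{O(1/\gamma^2)}\cdot\mathrm{poly}(m,\ln(1/\delta))$.*

When $\gamma$ is too small for this running time, we can still compete with a strategy that relies on a smaller margin $\rho$. The price is an additive term, which disappears for discrete data.

**Theorem 2** *There is a deterministic algorithm that runs in time $\mathrm{poly}(m)$ and outputs $L$ for every $L\in\mathcal H_\gamma$, such that:*

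1. *Simultaneously for all $\rho\in(0,\gamma]$, the number of labels it requests is*
$$O\Big(\big(1/\gamma^2+\ln m\big)\big(\mathrm{OPT}_\rho+\rho m/\gamma^2\big)\Big).$$
2. *If all entries of the kernel matrix are integer multiples of $1/q$, where $q\in\mathbb N$, then it requests $O(1/\gamma^2+\ln m)\cdot\mathrm{OPT}_\rho$ labels for $\rho=\gamma^2/(10q)$.*

The second item covers, for instance, Boolean feature vectors with at most $q$ ones, scaled by $1/\sqrt q$.

Our lower bound also applies to learners that, like ALuMA, receive a label budget $T$ as input. We say that a learner *achieves* a bound $B$ if, for every $L\in\mathcal H_\gamma$ and every budget $T\ge B$, it outputs $L$ with probability at least $2/3$ using at most $T$ labels. The randomized Exponential Time Hypothesis (ETH) states that for some $s>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$.

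**Theorem 3** *Fix $C\ge1$ and rational constants $\beta\ge0$ and $\epsilon>0$ with $\beta+\epsilon\le1$. Consider learners for pools in $\mathbb R^d$ that achieve the bound*

$$(d/\gamma)^C\cdot m^{1-\beta-\epsilon}\cdot\mathrm{OPT}_\rho,\qquad\text{where }\rho=\gamma m^{-\beta}.\tag{1}$$

1. *Under the randomized ETH, there is a $c>0$ such that no such learner runs in time $O(2^{c/\gamma^2}m^C)$. This holds even if the learner is only required to work when $\gamma\ge c/\sqrt{\ln m}$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no such learner runs in time polynomial in $m$, $d$ and $1/\gamma$.*

The case $\beta=0$ shows that the exponent in Theorem 1 is optimal up to a constant factor. It also locates the boundary of polynomial time. For every fixed $a>0$, margins $\gamma\ge a/\sqrt{\ln m}$ can be handled in polynomial time, and the degree of the polynomial must grow without bound as $a\to0$.

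For $\beta>0$, the additive term in Theorem 2 is $m^{1-\beta}\,\mathrm{poly}(1/\gamma,\ln m)$. Theorem 3 shows that the exponent $1-\beta$ cannot be lowered.

## 4. The MaCAW algorithm

We call our algorithm MaCAW, for *Margin-Competitive Active learning by random Walks*.

A *partial labeling* is a set $P$ of pairs $(j,b)\in[m]\times\{\pm1\}$. A labeling $y$ *extends* $P$ if $y(j)=b$ for all $(j,b)\in P$. We associate with $P$ its hard-margin SVM solution, the labeling that this solution induces, and its *slack*:

$$w_P=\operatorname*{argmin}_w\{\|w\|:\ \forall(j,b)\in P,\ b\langle w,x_j\rangle\ge1\},$$

$$y_P(j)=\operatorname{sgn}\langle w_P,x_j\rangle,\qquad v(P)=R^2-\|w_P\|^2.$$

We set $\operatorname{sgn}(0)=1$, and $v(P)=-\infty$ if the constraints are infeasible. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1979). Hence $v(P)$ and all the values $\langle w_P,x_j\rangle$ can be computed from the kernel matrix. In the same way, we can check whether a given labeling belongs to $\mathcal H_\gamma$.

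The learner's candidate labeling is obtained by training an SVM on its past mistakes. To find another mistake, it samples from a distribution that exposes every large-margin alternative.

**Definition 4** *Let $a\in\{\pm1\}^m$, let $p$ be a distribution over $[m]$, and let $\theta>0$. The pair $(p,\theta)$ is a valid test for $a$ if $p(\Delta(z,a))\ge\theta$ for every $z\in\mathcal H_\gamma\setminus\{a\}$.*

The main loop is listed as Alg. 1. The counter $\tau$ lets it stop without knowing $\mathrm{OPT}_\gamma$.

---

**Algorithm 1** MaCAW$(X,L,\gamma,\delta)$

1. Set $Q\leftarrow\emptyset$, $\tau\leftarrow0$ and $\eta\leftarrow\delta/(4R^2)$.
2. Set $a\leftarrow y_Q$ and $(p,\theta)\leftarrow\mathrm{Test}(a,\eta)$.
3. While $\tau<2R^2+2\ln(2/\delta)$:
   - Draw $j\sim p$, request $L(j)$, and set $\tau\leftarrow\tau+\theta$.
   - If $L(j)\ne a(j)$, add $(j,L(j))$ to $Q$, and recompute $a,p,\theta$ as in step 2.
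4. Return $a$.

---

The procedure Test requests no labels. It repeatedly looks for a large-margin labeling that the current distribution fails to expose, and shifts weight to the points where that labeling differs from $a$.

---

**Algorithm 2** Test$(a,\eta)$

1. Set $M\leftarrow\lceil m\,(3e)^{2R^2}\ln(32m^2/\eta)\rceil$.
2. For $\theta=\frac12,\frac14,\frac18,\dots$, set $\omega_j\leftarrow1$ for all $j\in[m]$, and perform $\lfloor2\ln(m)/\theta\rfloor+1$ rounds of the following:
   - Let $p$ be the distribution proportional to $\omega$, and run $\mathrm{Walk}(a,p,\theta)$ independently $M$ times.
   - If all the runs fail, return $(p,\theta)$.
   - Otherwise take one returned labeling $y$, and double $\omega_j$ for every $j\in\Delta(y,a)$.

---

The search itself is a random walk over partial labelings. All the labels in it are guesses.

---

**Algorithm 3** Walk$(a,p,\theta)$

Draw $i$ uniformly from $[m]$ and set $P\leftarrow\{(i,-a(i))\}$. Then repeatedly apply the first rule whose condition holds:

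1. If $v(P)<0$, fail.
2. If $y_P\in\mathcal H_\gamma$ and $p(\Delta(y_P,a))\le2\theta$, return $y_P$.
3. If $y_P\in\mathcal H_\gamma$, draw $j$ from $p$ conditioned on $\Delta(y_P,a)$, and add $(j,a(j))$ to $P$.
4. If $v(P)<1$, fail.
5. Otherwise, let $j$ minimize $|\langle w_P,x_j\rangle|$, and let $\alpha=v(P)^2/(8R^4)$. With probability $\alpha$ add $(j,-y_P(j))$ to $P$, and with probability $1-\alpha$ add $(j,y_P(j))$.

---

## 5. Proof outline

We sketch the proof of Theorem 1, and defer the details to Appendix A.

Each mistake lowers $v(Q)$ by at least one, so MaCAW makes at most $R^2$ mistakes. By simulating the optimal strategy, we show that every candidate has a valid test with $\theta=\Omega(1/\mathrm{OPT}_\gamma)$ (Lemma 7). If such tests are available, each mistake costs $O(\mathrm{OPT}_\gamma)$ labels on average. The problem is thus to compute a test, and reweighting reduces this to the analysis of Walk.

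Suppose that some $z\in\mathcal H_\gamma\setminus\{a\}$ has $p(\Delta(z,a))\le\theta$. The walk cannot fail while all its guesses agree with $z$. A guess made by rule 3 agrees with $z$ with probability at least $1/2$, and uses up one unit of slack. So these guesses cost a factor of at most $2^{R^2}$ in the probability of success.

Rule 5 is more delicate. Write $v=v(P)$. A guess that contradicts the SVM again uses one unit of slack, but a guess that follows the SVM may use only $v^2/(4R^4)$. There can be far more than $R^2$ guesses of the second kind, so unbiased guessing is too expensive. The bias $\alpha$ makes these guesses cheap. In return, a contradicting guess costs a factor of order $(R^2/v)^2$. This factor is large only when little slack remains, and

$$\int_0^{R^2}\ln(R^2/v)\,dv=R^2.$$

The total cost is therefore $2^{O(R^2)}$ (Lemma 9).

Taking $\theta=1$ in the same analysis gives a randomized algorithm that decides whether a partial labeling has an extension with margin $\gamma$, in time $2^{O(1/\gamma^2)}\mathrm{poly}(m)$. The dimension-free algorithm of Karnin et al. (2011) for unlabeled points takes time $m^{O(1/\gamma^2)}$.

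## 6. Handling small margins in polynomial time

The algorithm for Theorem 2 makes no random guesses. Like the MaxMin heuristic of Tong and Koller (2002), it trains an SVM for each possible label of each point. It then uses these solutions as a weighted committee.

Let $Q$ be the set of all answers received so far. An index $i$ is *open* if $v(Q\cup\{(i,b)\})\ge0$ for both values of $b$. The weight of an open index is

$$\omega_i=\exp\Big(4\,v(Q\cup\{(i,1)\})+4\,v(Q\cup\{(i,-1)\})\Big).$$

---

**Algorithm 4** The polynomial-time learner

Start with $Q\leftarrow\emptyset$. While some index is open:

1. If $|\langle w_Q,x_j\rangle|<1/2$ for some $j$, select this $j$.
2. Otherwise let $a=y_Q$. For every open $i$, let
$$u_i=w_{Q\cup\{(i,-a(i))\}},\qquad D_i=\{j:\ a(j)\langle u_i,x_j\rangle\le1/2\}.$$
Select a $j$ that maximizes the total weight of the open indices $i$ with $j\in D_i$.
3. Request $L(j)$ and add $(j,L(j))$ to $Q$.

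For each $i$, return the label $b$ for which $v(Q\cup\{(i,b)\})\ge0$.

---

The vectors $u_i$ need not have any margin on the pool, so the optimal strategy might ignore them. If $D_i$ is small, however, a perturbation of $u_i$ has margin $\rho$, and the optimal strategy has to account for it. If $D_i$ is large, a uniformly random point is likely to hit it. The second case is the source of the additive term. The proof is in Appendix B.

## 7. Pools for which few labels suffice but are hard to find

We now construct the pools behind Theorem 3. Two labels suffice for each of them, but choosing the second query requires solving a satisfiability problem.

Let $\varphi$ be a 3-CNF formula on $n$ variables with at most one satisfying assignment. Suppose we are given at most $N$ distinct assignments to its first $\ell$ variables, which we call *prefixes*. Let $\varphi_k$ be $\varphi$ together with the unit clauses that enforce the $k$-th prefix. We write each clause with exactly three literals, allowing repetitions, so $\varphi_k$ has at most $8n^3$ distinct clauses. At most one of the formulas $\varphi_k$ is satisfiable. If there is one, we denote its index by $k^*$.

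Let $r$ be the least perfect square with $r\ge6\log_2N$. A Hamming ball of radius $r/4$ has at most $2^{0.82r}$ points. So a greedy search finds, in time $\mathrm{poly}(N)$, unit vectors $f_1,\dots,f_N\in\{\pm1/\sqrt r\}^r$ whose pairwise inner products are at most $1/2$. We add orthonormal directions $e_0,g_1,\dots,g_n$, for a total dimension of $d=r+n+1$. For a literal $\lambda$ on the $i$-th variable, let $g_\lambda=g_i$ if it is positive and $g_\lambda=-g_i$ otherwise. Define $s_k=14(f_k-e_0)$ and

$$t_{k,\lambda}=s_k+3g_\lambda+2e_0,\qquad t'_{k,\lambda}=s_k+3g_\lambda-2e_0,$$

$$h_k=s_k+6e_0,\qquad h'_k=4s_k+e_0.$$

*Block $k$* consists of the segment $[h_k,h'_k]$ and the $2n$ segments $[t_{k,\lambda},t'_{k,\lambda}]$. The *base* consists of the segments that join $-e_0$ to each of the following vectors:

$$t_{k,\lambda}-h_k=3g_\lambda-4e_0,\tag{2}$$

$$t'_{k,\lambda}+t'_{k,\neg\lambda}=2s_k-4e_0,\tag{3}$$

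$$h'_k-t_{k,\lambda_1}-t_{k,\lambda_2}-t_{k,\lambda_3}=s_k-3(g_{\lambda_1}+g_{\lambda_2}+g_{\lambda_3})-5e_0.\tag{4}$$

Here $k$ ranges over the prefixes, $\lambda$ over the literals, and $\lambda_1\vee\lambda_2\vee\lambda_3$ over the clauses of $\varphi_k$.

Given an integer $G$, place $G+1$ equally spaced points on each segment, including its endpoints, and divide all points by $100$. The resulting pool lies in the unit ball and has at most $15n^3N(G+1)$ points. We can enlarge it to any size by repeating the base point $-e_0/100$. Set

$$\gamma_n=\frac1{100\lceil\sqrt{n+2}\,\rceil}.$$

**Lemma 5** *Let $1/G<\rho\le\gamma_n$. The all-negative labeling $L_0$ belongs to $\mathcal H_{\gamma_n}$. If $k^*$ exists, then $\mathcal H_{\gamma_n}$ also contains a labeling $L_1\ne L_0$ that differs from $L_0$ only in block $k^*$. In both cases, $\mathrm{OPT}_\rho\le2$.*

A learner that distinguishes $L_0$ from $L_1$ must query block $k^*$. If it uses few labels, its queries therefore give a short list of prefixes that is likely to contain the correct one. Appendix C proves the lemma and turns this observation into an algorithm for satisfiability.

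## 8. Discussion

A learner can compete with the optimal large-margin strategy within a factor that depends only on the margin. The time needed for this is $2^{\Theta(1/\gamma^2)}\mathrm{poly}(m)$, assuming the randomized ETH. In polynomial time, one can compete with the optimum for a margin $\rho$ at an additive cost of roughly $\rho m$, and no better in general.

We do not know whether the factor $1/\gamma^2$ in the number of labels is optimal for algorithms with the running time of Theorem 1. Our results also assume that the labels are separable. Finding a suitable benchmark in the presence of label errors, and competing with it, remains open.

## Appendix A. Analysis of MaCAW

We first record a standard property of the SVM and a consequence of the definition of $\mathrm{OPT}_\rho$. We then analyze Walk, Test and the main loop, in this order.

### A.1 Slack and the Optimal Strategy

**Lemma 6** *Let $P$ be a partial labeling.*

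1. *If $v(P)>-\infty$, then for every pair $(j,b)$,*
$$v(P\cup\{(j,b)\})\le v(P)-\max\{0,\,1-b\langle w_P,x_j\rangle\}^2.$$
2. *If some $z\in\mathcal H_\gamma$ extends $P$, then $v(P)\ge0$. If in addition $v(P)<1$, then $y_P=z$.*

**Proof** The vector $w_P$ is the projection of the origin onto a closed convex set. So every $w$ that satisfies the constraints of $P$ has $\langle w_P,w-w_P\rangle\ge0$, which gives

$$\|w-w_P\|^2\le\|w\|^2-\|w_P\|^2.\tag{5}$$

The first item is trivial if $P\cup\{(j,b)\}$ is infeasible. Otherwise apply (5) to $w=w_{P\cup\{(j,b)\}}$, and use

$$\|w-w_P\|\ge b\langle w-w_P,x_j\rangle\ge1-b\langle w_P,x_j\rangle.$$

For the second item, let $w$ witness that $z\in\mathcal H_\gamma$. Then (5) gives $\|w-w_P\|^2\le v(P)$. If $v(P)<1$, then $z(j)\langle w_P,x_j\rangle\ge1-\|w-w_P\|>0$ for all $j$. ∎

In particular, adding a pair $(j,b)$ with $b\ne y_P(j)$ lowers the slack by at least one.

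**Lemma 7** *For every $\rho\in(0,\gamma]$ and every $a\in\{\pm1\}^m$, there is a distribution $p$ over $[m]$ such that*

$$p(\Delta(z,a))\ge\frac1{7\,\mathrm{OPT}_\rho}\qquad\text{for all }z\in\mathcal H_\rho\setminus\{a\}.$$

**Proof** Run an optimal strategy, answering its queries according to $a$, and stop it after $\mathrm{OPT}_\rho$ queries. Let $S$ be the random set of indices it queries. Consider distinct $z,z'\in\mathcal H_\rho$. If $S$ misses both $\Delta(z,a)$ and $\Delta(z',a)$, then with the same random bits the strategy behaves identically on $z$ and on $z'$, so it errs on one of them. This has probability at most $2/3$. Therefore

$$\mathbb P[S\cap\Delta(z,a)\ne\emptyset]+\mathbb P[S\cap\Delta(z',a)\ne\emptyset]\ge1/3.$$

It follows that at most one $z_0\in\mathcal H_\rho\setminus\{a\}$ has $\mathbb P[S\cap\Delta(z_0,a)\ne\emptyset]<1/6$.

Give each index $j$ the mass $6\,\mathbb P[j\in S]$. If $z_0$ exists, add one unit of mass at some index of $\Delta(z_0,a)$. Now $\Delta(z,a)$ has mass at least one for every $z\in\mathcal H_\rho\setminus\{a\}$. The total mass is at most $6\,\mathrm{OPT}_\rho+1\le7\,\mathrm{OPT}_\rho$. Normalizing gives $p$. ∎

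### A.2 The Random Walk

**Lemma 8** *Suppose that Walk applies rule 5 to $P$. Adding $(j,-y_P(j))$ lowers the slack by at least $1$, and adding $(j,y_P(j))$ lowers it by at least $2\alpha$.*

**Proof** The first claim follows from Lemma 6. For the second, let $v=v(P)$ and $\mu=|\langle w_P,x_j\rangle|$. Rule 5 is applied only when $y_P\notin\mathcal H_\gamma$. If $\mu>0$, then by the choice of $j$ we have $y_P(i)\langle w_P/\mu,x_i\rangle\ge1$ for all $i$, and so $\|w_P\|/\mu>R$. Thus, whether or not $\mu$ is positive,

$$\mu\le\frac{\|w_P\|}{R}=\sqrt{1-\frac{v}{R^2}}\le1-\frac{v}{2R^2}.$$

By Lemma 6, the slack drops by at least $(1-\mu)^2\ge v^2/(4R^4)=2\alpha$. ∎

**Lemma 9** *Walk stops after $O(R^6)$ steps. Any labeling $y$ that it returns satisfies $y\in\mathcal H_\gamma\setminus\{a\}$ and $p(\Delta(y,a))\le2\theta$. If some $z\in\mathcal H_\gamma\setminus\{a\}$ has $p(\Delta(z,a))\le\theta$, then Walk returns a labeling with probability at least $(3e)^{-2R^2}/m$.*

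**Proof** Rule 3 lowers the slack by at least one. Rule 5 is applied only when $v(P)\ge1$, so it lowers the slack by at least $1/(4R^4)$. The slack is initially at most $R^2$, which bounds the number of steps. A returned labeling extends $P$, and hence differs from $a$ at the initial index $i$. Its other properties are checked by rule 2.

For the last claim, define on $[0,R^2]$ the continuous function

$$F(v)=\Big(\frac{v}{3eR^2}\Big)^{2v},\qquad F(0)=1.$$

The derivative of $\ln F$ is $2\ln(v/(3R^2))$, which is negative and increasing. Therefore $F$ is decreasing, $F\le1$, and for $s>0$,

$$0\le v'\le v-s\quad\Longrightarrow\quad F(v')\ge\Big(\frac{3R^2}{v}\Big)^{2s}F(v)\ge9^sF(v).\tag{6}$$

We claim that from any $P$ that $z$ extends, the walk returns a labeling with probability at least $F(v(P))$. We use induction on the maximal number of remaining steps. Let $v=v(P)$, and let $v'$ denote the slack after a step that agrees with $z$.

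By Lemma 6, $v\ge0$, and if $v<1$ then $y_P=z\in\mathcal H_\gamma$. So the walk applies neither rule 1 nor rule 4. If it applies rule 2, it returns with probability one. Three cases remain.

*Rule 3.* Here $p(\Delta(y_P,a))>2\theta\ge2p(\Delta(z,a))$. So with probability at least $1/2$ the drawn index has $z(j)=a(j)$. In this event $z$ extends the new partial labeling, and $0\le v'\le v-1$. By induction and (6), the walk returns with probability at least $\frac12\cdot9F(v)\ge F(v)$.

*Rule 5, with $z(j)=y_P(j)$.* With probability $1-\alpha$ the walk adds $(j,z(j))$, and then $0\le v'\le v-2\alpha$. Since $\alpha\le1/8$, it returns with probability at least

$$(1-\alpha)\,9^{2\alpha}F(v)\ge(1-\alpha)(1+2\alpha)F(v)\ge F(v).$$

*Rule 5, with $z(j)\ne y_P(j)$.* With probability $\alpha$ the walk adds $(j,z(j))$, and then $0\le v'\le v-1$. It returns with probability at least

$$\frac{v^2}{8R^4}\cdot\frac{9R^4}{v^2}\,F(v)\ge F(v).$$

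This proves the claim. The initial index lies in $\Delta(z,a)$ with probability at least $1/m$. In that case $z$ extends the initial $P$, and $F(v(P))\ge F(R^2)=(3e)^{-2R^2}$. ∎

### A.3 Computing a Test

**Lemma 10** *The procedure $\mathrm{Test}(a,\eta)$ always stops within $32m^2$ rounds, and its output satisfies*

$$\theta\ge\max\Big\{\frac1{8m},\ \frac1{56\,\mathrm{OPT}_\gamma}\Big\}.$$

*With probability at least $1-\eta$, its output is a valid test for $a$.*

**Proof** Let $(p^*,\theta^*)$ be a valid test for $a$ with the largest possible $\theta^*$. The uniform distribution shows that $\theta^*\ge1/m$, and Lemma 7 shows that $\theta^*\ge1/(7\,\mathrm{OPT}_\gamma)$. Also $\theta^*\le1$, since $\mathcal H_\gamma\setminus\{a\}$ is not empty.

Suppose that the procedure reaches a value $\theta\le\theta^*/4$ and performs $k$ doubling steps with it. By Lemma 9, each step multiplies $\sum_j\omega_j$ by at most $1+2\theta$, and increases $\sum_jp^*(j)\log_2\omega_j$ by at least $\theta^*$. Hence

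$$2^{4\theta k}\le2^{\theta^*k}\le\max_j\omega_j\le m\,e^{2\theta k}.$$

Since $4\ln2-2>1/2$, we get $k\le2\ln(m)/\theta$. So the procedure returns before it exhausts the rounds for this $\theta$. Consequently, the returned value is greater than $\theta^*/8$. Summing over the values of $\theta$, the number of rounds is at most $16m(2\ln m+1)\le32m^2$.

If the pair $(p,\theta)$ of some round is not valid, then by Lemma 9 all $M$ walks fail with probability at most

$$\exp\big(-M(3e)^{-2R^2}/m\big)\le\frac{\eta}{32m^2}.$$

A union bound over the rounds completes the proof. ∎

### A.4 Proof of Theorem 1

Let $B=2R^2+2\ln(2/\delta)$. By Lemma 10, each query increases $\tau$ by at least $1/(56\,\mathrm{OPT}_\gamma)$. The number of queries is therefore at most

$$56B\cdot\mathrm{OPT}_\gamma+1\le113\,(R^2+\ln(2/\delta))\cdot\mathrm{OPT}_\gamma.$$

This proves item 2.

We have $v(\emptyset)=R^2$, and $v(Q)\ge0$ throughout because $L$ extends $Q$. Each mistake lowers $v(Q)$ by at least one. So there are at most $R^2$ mistakes, and at most $2R^2$ calls to Test. Each call runs at most $32m^2M$ walks, and each walk solves $O(R^6)$ quadratic programs. The main loop has at most $8mB+1$ iterations. This proves item 3.

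For item 1, all the computed tests are valid except with probability $2R^2\eta=\delta/2$. Call an iteration of the main loop *good* if, at its start, $a\ne L$ and $(p,\theta)$ is a valid test for $a$. Let $I$ be the indicator of a mistake in the iteration. In a good iteration, conditioned on the past, $I=1$ with probability at least $\theta$. Hence

$$\mathbb E\big[2^{-I}e^{\theta/2}\,\big|\,\text{past}\big]\le(1-\theta/2)\,e^{\theta/2}\le1.$$

Let $Z$ be the product of $2^{-I}e^{\theta/2}$ over all good iterations. The number of iterations is bounded, so $\mathbb E[Z]\le1$.

Once $a=L$, the candidate never changes. So if all tests are valid and the output is wrong, then every iteration is good, and

$$Z\ge2^{-R^2}e^{B/2}\ge2/\delta.$$

By Markov's inequality, this has probability at most $\delta/2$. ∎

## Appendix B. Analysis of the Polynomial-Time Learner

We first show how to turn the vectors $u_i$ of Alg. 4 into labelings with a margin.

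**Lemma 11** *Consider step 2 of Alg. 4 and an open index $i$. In each of the following cases, there is a $z\in\mathcal H_\rho\setminus\{a\}$ with $\Delta(z,a)\subseteq D_i$.*

1. *$|D_i|\le r$ and $\rho=\gamma^2/(14r)$, for some real $r\ge1$.*
2. *All kernel entries are integer multiples of $1/q$, and $\rho=\gamma^2/(10q)$.*

**Proof** We have $\|u_i\|\le R$, $\|w_Q\|\le R$ and $a(i)\langle u_i,x_i\rangle\le-1$. Since step 1 did not apply, $1/2\le a(j)\langle w_Q,x_j\rangle\le R$ for every $j$.

In the first case, consider $w=u_i+t\,w_Q$ for $t\in[0,\gamma/2]$. For all such $t$,

$$\|w\|\le\tfrac32R,\qquad a(i)\langle w,x_i\rangle\le-\tfrac12,\qquad a(j)\langle w,x_j\rangle>\tfrac12\ \text{ for }j\notin D_i.$$

Let $\xi=\gamma/(9r)$. For each $j\in D_i$, the quantity $a(j)\langle w,x_j\rangle$ is affine in $t$ with slope at least $1/2$. So the values of $t$ for which $|\langle w,x_j\rangle|<\xi$ form an interval of length at most $4\xi$. The total length of these intervals is at most $4\gamma/9<\gamma/2$. Hence for some $t$ we have $|\langle w,x_j\rangle|\ge\xi$ for all $j\in[m]$. The labeling induced by this $w$ has margin at least $2\xi/(3R)\ge\rho$. It differs from $a$ at $i$, and agrees with $a$ outside $D_i$.

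In the second case, let $A=\{j:|\langle u_i,x_j\rangle|\ge1/2\}$. This set contains $i$ and every $j\notin D_i$. Run the Perceptron on the points of $A$, labeled by $u_i$. By the mistake bound of Novikoff (1962), it stops after at most $4R^2$ updates. Each update increases the squared norm by at most one. Its output $u$ is thus an integer combination of pool points, has $\|u\|\le2R$, and strictly agrees in sign with $u_i$ on $A$.

Each $\langle u,x_j\rangle$ is an integer multiple of $1/q$. Let $w=u+w_Q/(2qR)$. The second term contributes to $\langle w,x_j\rangle$ an amount whose absolute value is between $1/(4qR)$ and $1/(2q)$. So $|\langle w,x_j\rangle|\ge1/(4qR)$ for all $j$, and $w$ agrees in sign with $u_i$ on $A$. Since $\|w\|\le5R/2$, the labeling induced by $w$ has margin at least $1/(10qR^2)=\rho$. It differs from $a$ at $i$, and agrees with $a$ outside $D_i$. ∎

**Proof of Theorem 2** By Lemma 6, $v(Q\cup\{(i,L(i))\})\ge0$ for every $i$ at all times. So when no index is open, the output is $L$.

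An index $j$ that has already been queried satisfies $|\langle w_Q,x_j\rangle|\ge1$ and belongs to no $D_i$. On the other hand, each open $i$ belongs to $D_i$. Hence no index is queried twice. There are thus at most $m$ iterations, each of which solves $O(m)$ quadratic programs. This proves the bound on the running time. It also proves item 1 for $\rho>\gamma^2/14$.

We next show that whenever step 2 is executed, there is a measure on $[m]$ of total mass at most $B$ that gives mass at least one to every $D_i$, where $B$ is as follows.

For item 1, let $r=\gamma^2/(14\rho)\ge1$, and let $p$ be the distribution of Lemma 7 for $\rho$ and $a$. Give index $j$ the mass $7\,\mathrm{OPT}_\rho\cdot p(j)+1/r$. If $|D_i|\le r$, the first term suffices by Lemma 11. Otherwise the second term suffices. So we may take

$$B=7\,\mathrm{OPT}_\rho+14\rho m/\gamma^2.$$

For item 2, Lemma 11 applies to every open $i$. We omit the second term and take $B=7\,\mathrm{OPT}_\rho$.

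Let $\Phi$ be the total weight of the open indices. Averaging over the measure shows that the index $j$ selected in step 2 satisfies

$$\sum_{i\text{ open}:\ j\in D_i}\omega_i\ge\Phi/B.\tag{7}$$

We now count the queries. A query selected in step 1 lowers $v(Q)$ by at least $1/4$. So does a query selected in step 2 whose answer differs from $a(j)$. There are at most $4R^2$ queries of these two kinds.

For any other query we have $L(j)=a(j)$. By Lemma 6, for every open $i$ with $j\in D_i$, the slack $v(Q\cup\{(i,-a(i))\})$ drops by at least $1/4$. So either $i$ ceases to be open, or $\omega_i$ is divided by at least $e$. By (7), $\Phi$ is multiplied by at most $1-1/(2B)$.

The potential $\Phi$ never increases, starts at no more than $me^{8R^2}$, and is at least one while some index is open. Hence the total number of queries is at most

$$4R^2+1+2B\,(8R^2+\ln m).$$

Substituting the two values of $B$ proves both items. ∎

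## Appendix C. Analysis of the Lower Bound

**Proof of Lemma 5** We compute inner products before the division by $100$. Let $w_0=e_0+\sum_ig_i$. If $k^*$ exists, let $\zeta\in\{\pm1\}^n$ be the satisfying assignment, with $+1$ for true, and let $w_1=e_0+f_{k^*}+\sum_i\zeta_ig_i$.

We have $\langle w_1,s_{k^*}\rangle=0$. In all other cases, namely $w=w_1$ with $k\ne k^*$ and $w=w_0$ with any $k$, we have $\langle w,s_k\rangle\le-7$. This gives the following inner products.

| Vector | $w=w_1$ and $k=k^*$ | All other cases |
|---|---|---|
| $t_{k,\lambda}$ | $5$ if $\lambda$ is true, $-1$ otherwise | $\le-2$ |
| $t'_{k,\lambda}$ | $1$ if $\lambda$ is true, $-5$ otherwise | $\le-6$ |
| $h_k$ | $6$ | $\le-1$ |
| $h'_k$ | $1$ | $\le-27$ |
| $-e_0$ | $-1$ | $-1$ |
| vector (2) | $\le-1$ | $\le-1$ |
| vector (3) | $-4$ | $\le-18$ |
| vector (4) | $\le-2$ | $\le-3$ |

The entry $\le-2$ in the last row uses that each clause of $\varphi_{k^*}$ has a true literal.

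On each segment, the two endpoint values have the same sign and absolute value at least one. The same is then true along the whole segment. Since $\|w_0\|,\|w_1\|\le\sqrt{n+2}$, both vectors induce labelings in $\mathcal H_{\gamma_n}$. The first is $L_0$. The second, $L_1$, is positive at $h_{k^*}$ and negative outside block $k^*$.

Now let $y\in\mathcal H_\rho$. Consecutive pool points on a segment are at distance at most $2/G<2\rho$. So $y$ is constant on each segment, and therefore constant on the base. Replacing $y$ by $-y$ if necessary, assume that the base is negative.

Call a literal $\lambda$ *chosen* in block $k$ if $[t_{k,\lambda},t'_{k,\lambda}]$ is positive. The labeling $y$ is the sign of a linear function that is negative on the vectors (2)–(4). This has three consequences:

- By (2), if some literal is chosen in block $k$, then $[h_k,h'_k]$ is positive.
- By (3), a literal and its negation are never both chosen in a block.
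- By (4), if $[h_k,h'_k]$ is positive, then every clause of $\varphi_k$ contains a literal chosen in block $k$.

Thus, if block $k$ is not entirely negative, its chosen literals form a partial assignment all of whose completions satisfy $\varphi_k$. By uniqueness, $k=k^*$ and the chosen literals are exactly those that are true under $\zeta$. So $y$ is $L_0$ or $L_1$.

Consequently, $\mathcal H_\rho$ consists of $\pm L_0$, together with $\pm L_1$ if $k^*$ exists. One query in the base and at most one at $h_{k^*}$ identify the target. ∎

Unique 3-SAT is the problem of deciding the satisfiability of a 3-CNF formula that is promised to have at most one satisfying assignment. We use two known results.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- Under the randomized ETH, there is a $\sigma>0$ such that Unique 3-SAT on $n$ variables has no randomized algorithm with running time $O(2^{\sigma n})$ (Calabro et al., 2008).

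The reduction below extends and prunes a list of partial assignments, in the manner of Fortune (1979).

**Lemma 12** *Suppose that a learner achieves (1), in time at most $t(m,\gamma_n)$ on the pools of Section 7. There is a constant $C'$ such that, for all sufficiently large $n$ and all $n^{C'}\le m\le2^n$, Unique 3-SAT on $n$ variables can be solved in randomized time $O(n\ln n)\cdot\big(t(m,\gamma_n)+\mathrm{poly}(m)\big)$.*

**Proof** Let $\gamma=\gamma_n$ and $\rho=\gamma m^{-\beta}$. Choose an integer $G\in(1/\rho,2/\rho]$, and set

$$N=\Big\lfloor\frac{m}{15n^3(G+1)}\Big\rfloor,\qquad T=\lfloor N/12\rfloor.$$

For large $C'$ we have $T=\Omega(m^{1-\beta}/n^{3.5})$. The pools of Section 7 have $d=O(n)$, and $\mathrm{OPT}_\rho\le2$ by Lemma 5. So the bound (1) is $O(n^{1.5C}m^{1-\beta-\epsilon})$. Since $m\ge n^{C'}$, it is at most $T$ when $C'$ is large enough.

Given $\varphi$, we maintain a list of at most $N/2$ prefixes of equal length, starting with the empty prefix. We perform the following stage $n$ times.

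1. Extend each prefix by one variable in both ways. Build the pool of Section 7 for the resulting list, enlarged to exactly $m$ points.
2. Run the learner independently $J=\lceil18\ln(3n)\rceil$ times with budget $T$, answering every query with $-1$.
3. Keep the prefixes whose blocks were queried in at least $J/6$ of the runs.

Each run queries at most $T$ blocks, so at most $6T\le N/2$ prefixes are kept. After the last stage, we accept if the list contains a satisfying assignment. An unsatisfiable formula is never accepted.

Suppose that $\varphi$ is satisfiable, and that the list contains the correct prefix at the start of a stage. Then $k^*$ exists. If a run does not query block $k^*$, then with the same random bits the learner gives the same output on $L_0$ and on $L_1$, and errs on one of them. This has probability at most $2/3$. So each run queries block $k^*$ with probability at least $1/3$.

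By Hoeffding's inequality, the correct prefix is discarded in this stage with probability at most $e^{-J/18}\le1/(3n)$. It therefore survives all $n$ stages with probability at least $2/3$. ∎

**Proof of Theorem 3** For item 2, apply Lemma 12 with $m=\lceil n^{C'}\rceil$. A learner whose running time is polynomial in $m$, $d$ and $1/\gamma$ then solves Unique 3-SAT in randomized polynomial time.

For item 1, take $m=\lceil2^{\kappa n}\rceil$ for a small constant $\kappa>0$. We have $\gamma_n\ge1/(300\sqrt n)$. So $\gamma_n\ge c/\sqrt{\ln m}$ whenever $c\le\sqrt{\kappa\ln2}/300$, and the learner is required to work on these pools. If it runs in time $O(2^{c/\gamma^2}m^C)$, then Lemma 12 solves Unique 3-SAT in time $2^{O((c+\kappa)n)}$, where the constant in the exponent depends only on $C$. Choosing first $\kappa$ and then $c$ sufficiently small makes this $O(2^{\sigma n})$, contradicting the randomized ETH. ∎
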